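# Breakdowns on the Road: Tight Limits on Liveness Guarantees for Autonomous Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe driving protocols entitle every vehicle to brake to a halt at any time. We determine what liveness costs when up to $f$ of the vehicles that halt never move again. Our setting is a long, straight grid road with $k$ lanes. Vehicles have unit acceleration, cannot reverse and may exit in any lane. An adversary chooses who brakes and when. For $f\ge k$, no protocol keeps the other vehicles live. For $1\le f<k$, every deterministic protocol that does so, even a centralized one, carries at most $4k/(f+2)$ lanes' worth of traffic *when no vehicle fails*. For $f=k-1$ it carries at most two lanes' worth. For a fixed speed limit, a local protocol attains the order $k/f$ with a perception radius of optimal order. If a lane change occupies only its two endpoints, a centralized protocol attains the two-lane bound exactly for even $k$. With such lane changes and a fixed speed limit, allowing $s$ stranded vehicles gives capacity $\Theta(k\min\{1,(f+s)/f^2\})$.

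## I. Introduction

An autonomous vehicle that is unsure what to do comes to a stop. This keeps it safe, but it also turns the vehicle into an obstacle for others that cannot back away. A liveness guarantee for a fleet should therefore survive some vehicles stopping for good.

Cai, Phan-Minh, Chung and Murray [1] give a local protocol that is safe in all traffic and live in sparse traffic. Their safety proof rests on a backup plan, maximal braking, which every agent may execute at any time. Their liveness theorem assumes that all agents keep following the protocol, that no static obstacle lies on the roadway, and that bundles have at most two lanes. We ask how far any protocol can extend this theorem to agents that stay on their backup plan forever.

The closest work is that of Okumura and Tixeuil [2], who plan paths on graphs for agents that may crash and become obstacles. They prove NP-hardness, give necessary conditions on starts and goals, and use vertex-disjoint paths as a baseline. Johnson and Mitra [3] guarantee progress in a cellular traffic system to those entities that still have a feasible path after failures. Other work treats temporary malfunctions [4] and escape around a single announced dead zone [5]. Lin et al. [6] bound the flow through a segment by its storage when vehicles may stop arbitrarily, and we pass from occupancy to flow by the same counting argument. To our knowledge, the capacity of a road as a function of the number of breakdowns it must survive has not been determined before.

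Several ideas are borrowed. Counting the processes that a crash blocks is in the spirit of failure locality [7], and offering $f+1$ slots to survive $f$ crashes comes from $\ell$-exclusion [8]. Walling off the cone of a forward-only mover is how Conway's Devil catches the Fool [9], although here the wall must be built from the protocol's own agents. Conditions of the form "a triangle of side $w$ holds at most $w$ points" describe a path matroid of Ardila and Billey [10].

We make four contributions, all for a straight road: 1) capacity limits for all deterministic protocols, 2) a lower bound on the perception radius, 3) a local protocol that matches both in order for a fixed speed limit, and 4) for lane changes that occupy only their endpoints, centralized protocols that give sharp constants in two regimes and the full trade-off with the number of stranded agents.

## II. Quasi-Simultaneous Game with Breakdowns

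### A. Road and Agent Attributes

Grid points are pairs $(x,y)$ with *row* $x\ge1$ and *lane* $y\in[k]=\{1,\dots,k\}$. An agent leaves the road when its row exceeds $L$. Any exit lane is acceptable, since one breakdown could block a prescribed one.

An agent has a velocity $u\in\{0,\dots,v\}$. As in the simulations of [1], an action changes $u$ by at most one and then advances the agent by the new velocity $u'$. If $u'\ge1$, the agent may also shift by one lane.

A straight action occupies every point it traverses. A lane change occupies a fixed set that contains its endpoints and lies in the rectangle they span. Lane changes are *slim* if, at velocity 1, they occupy only their endpoints. Slimness is assumed only where stated.

In each time-step the agents take turns from front to back, and the protocol breaks ties within a row. A *collision* occurs if an action occupies the current position of another agent. Arriving agents wait in a queue off the road, which is initially empty of traffic. At the end of a step, the protocol may admit them at free points of rows $1,\dots,v$, with any velocity.

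### B. Backup Plan Action and Breakdowns

The *backup action* goes straight with $u'=\max(u-1,0)$. Repeating it brings an agent at $(x,y)$ to its *stopping point* $(x+u(u-1)/2,\,y)$. The points from its position to its stopping point form its *braking segment*.

An adversary controls arrivals. At any agent's turn, it may also *override* the protocol's choice with the backup action.

**Definition II.1 (Breakdown).** An agent is *faulty* if it is overridden infinitely often, and *healthy* otherwise. A healthy agent that never leaves the road, or is never admitted, is *stranded*.

Motion is forward and the road is finite, so an agent that stays on the road forever eventually rests at a *final position*.

### C. Limits on Agent Perception

Protocols are deterministic. Unless a radius is specified, they may be centralized and may use the whole history.

**Definition II.2 (Bubble Radius).** A protocol has *bubble radius* $r$ if each agent's decisions depend only on the clock, its ID, its own history, and the states and messages it has received from agents within $r$ rows. The entrance counts as an agent that knows the queue and spans rows $1,\dots,v$.

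### D. Liveness and Capacity

**Definition II.3 (Liveness).** A protocol is *$(f,s)$-live* if no run contains a collision, and every run with at most $f$ faulty agents strands at most $s$ agents.

**Definition II.4 (Capacity).** The *nominal run* has an infinite queue and no overrides. The *throughput* of a protocol is the upper limit of the average number of exits per step in this run. The *capacity* is
$$C(k,f,s)=\limsup_{L\to\infty}\ \sup\{\text{throughput}/v:\ \text{the protocol is }(f,s)\text{-live}\}.$$

One lane filled bumper to bumper at full speed has throughput $v$. Thus $C$ is measured in lanes, and $C\le k$.

## III. The Agent Protocols

Both protocols keep vertex-disjoint escape paths available. In a finite digraph with target set $T$, call a vertex set *linked* if vertex-disjoint paths lead from its members to $T$. We use two classical facts.

- **Menger's theorem** [11]. The largest linked subset of $Y$ has the same size as the smallest vertex set that meets every path from $Y$ to $T$.
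- **Exchange property** [12]. If $Y$ and $Y'$ are linked and $|Y|<|Y'|$, then $Y\cup\{z\}$ is linked for some $z\in Y'\setminus Y$.

### A. The Local Protocol

Let $n=f+1$ and $D=12n$. Let $R$ be the least multiple of $v$ with $R\ge\max(2D,v^2)$. Divide the road into $\lfloor k/n\rfloor$ *strips* of $n$ lanes, leaving any other lanes unused. Agents never leave their strip, and everything below refers to one strip, with lanes $1,\dots,n$. The grid is continued past row $L$.

*Layer* $j$ consists of rows $2j-1$ and $2j$. In layer $j$, lanes $y$ and $y+1$ are *partners* if $y\equiv j\pmod 2$. The digraph $H$ has

- *straight edges* $(x,y)\to(x+1,y)$, and
- *cross edges* $(2j,y)\to(2j-1,y')$ whenever $y$ and $y'$ are partners in layer $j$.

Cross edges point backward on purpose. A path that changes lane then covers the whole $2\times2$ square, and so reserves every point that the maneuver could occupy.

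**Definition III.1 (Escapable Set).** Let $H_Y$ be $H$ without the cross edges that start in $Y$. The set $Y$ is *escapable* if it is linked in $H_Y$ to the first row of a layer beyond $Y$.

The choice of that layer is immaterial, since paths can be truncated or extended straight. Subsets of escapable sets are escapable. The protocol maintains two rules.

- **(R1)** Any $R$ consecutive rows contain at most $n$ stopping points.
- **(R2)** Every set of at most $n$ stopping points is escapable.

The backup action is always *permitted*. Any other action is permitted if it changes lane only at velocity 1 and satisfies the following conditions.

- **(a)** The points it occupies and its new braking segment avoid the braking segments of all other agents.
- **(b)** (R1) and (R2) hold afterwards.
- **(c)** If its new velocity is at least 2, no agent is at rest in any row from one behind its new position through its new stopping point.

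Each agent selects a permitted action of largest new velocity, going straight if possible. As in [1], it keeps a token count, which is reset when it moves or is admitted and otherwise grows by one per step. Within a row, higher counts act first, and IDs break the remaining ties.

At the end of each step, the head of the queue is repeatedly placed at rest on a free point of row 1, for as long as this preserves (R1) and (R2).

### B. The Centralized Protocol

This protocol assumes slim lane changes. Its parameter is a nonempty set $\Lambda$ of lanes.

In *cruise mode*, all agents drive straight at velocity $v$ in the lanes of $\Lambda$. After each step, rows $1,\dots,v$ of these lanes are refilled from the queue at velocity $v$. From the first override on, admissions stop and every agent takes backup actions until all are at rest. All agents are then declared *waiting*, and *recovery mode* begins.

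Let $G$ have the edges $(x,y)\to(x+1,y')$ with $x\le L$ and $|y-y'|\le1$, and let its target be row $L+1$. Let $G^*$ be $G$ without the edges that enter occupied points. Recovery maintains a set $A$ of *active* agents that is linked in $G^*$. In each step, the active agents advance one point along their paths and the waiting agents stay put. If the road is then empty, cruise mode resumes. Otherwise the protocol does the following, recomputing paths as needed.

1. It scans the waiting agents in a fixed front-to-back order and activates each one whose addition keeps $A$ linked.
2. If now $|A|\le f$, it admits the head of the queue, if any, as an active agent at rest in row 1, at a point that keeps $A$ linked.

## IV. Formal Guarantees

Throughout, let $a_f=\lfloor (f+1)^2/4\rfloor$.

### A. Limits on Capacity

**Definition IV.1 (Wedge).** For a row $X$ and an interval $I\subsetneq[k]$, let
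$$W(X,I)=\{(X-d,y):\ 0\le d<X,\ [y-d,y+d]\cap[k]\subseteq I\}.$$

An agent in $W(X,I)$ first reaches a row $\ge X$ in a lane of $I$. A wedge has area of order at least $|I|^2$, yet $|I|$ stopped agents seal it.

**Lemma IV.1.** Let a protocol be $(f,s)$-live, and let $X\le L$ and $|I|\le f$. At the end of each step of the nominal run, at most $|I|+s$ agents have their stopping points in $W(X,I)$.

*Proof.* Let $B$ be the set of these agents. From this step on, override an agent of $B$ whenever its velocity is positive or it stands in row $X$. Override no one else.

1. Each agent of $B$ brakes to its stopping point. After that it moves only from rest, and hence by one row at a time. It stays in the wedge and never passes row $X$.
2. The agents of $B$ that reach row $X$ remain at distinct points of $\{X\}\times I$, so there are at most $|I|\le f$ of them.
3. Every other agent of $B$ is overridden at most $v$ times before it first rests, and once after each of its finitely many later moves. It is therefore healthy and stranded. Hence $|B|-|I|\le s$. ∎

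**Theorem IV.2 (Capacity Limits).**

1. If $f\ge k$ and $L\ge v^2$, no protocol is $(f,s)$-live for any finite $s$.
2. If $1\le f<k$, then
$$C(k,f,s)\le\frac{kf+s(k+f-1)}{a_f},\qquad\text{and so}\qquad C(k,f,0)\le\frac{4k}{f+2}.$$
3. If $k\ge2$, then $C(k,k-1,0)\le2$.
4. Let $1\le f<k$ and $b=v(v+1)/2$. Suppose liveness with $s=0$ is required only in runs where an agent, once overridden, is overridden in every later step. The capacity is then still at most $4b^2k/f$.

Part 1 shows that the two-lane bundles of [1] can survive at most one breakdown. Part 4 shows that the order $k/f$ does not come from confusing slow agents with broken ones.

*Proof.*

1. Supply an infinite queue, and override every agent whenever its velocity is positive or it stands in row $L$. No agent leaves, and at most $k$ are faulty.

2. Consider the $k+f-1$ intervals $I_i=[i,i+f-1]\cap[k]$ for $2-f\le i\le k$. Their sizes sum to $kf$.

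   A point $(x,y)$ with $y=i+j-1$ and $1\le j\le f$ lies in $W(x+d,I_i)$ for $0\le d<\min(j,f+1-j)$. So if $x\le L-f+1$, it lies in at least
   $$\sum_{j=1}^f\min(j,f+1-j)=a_f$$
   of the wedges $W(X,I_i)$ with $X\le L$. At most $k(f+v^2)$ agents have a stopping point beyond row $L-f+1$.

   Summing Lemma IV.1 over these wedges shows that the road never holds more than $\rho L+k(f+v^2)$ agents, where $\rho=(kf+s(k+f-1))/a_f$. Every agent that leaves has been on the road at the end of at least $\lfloor L/v\rfloor$ steps. The throughput is therefore at most $(\rho L+k(f+v^2))/\lfloor L/v\rfloor$, which tends to $v\rho$. Finally, $a_f\ge f(f+2)/4$.

3. Repeat the count with only the intervals $[1,k-1]$ and $[2,k]$. Their sizes sum to $2(k-1)$. A point in lane $y$ lies in $(k-y)+(y-1)=k-1$ of their wedges, so $\rho=2$.

4. Let $g=\lfloor f/b\rfloor$. If $g=0$, the bound exceeds $k$. Otherwise take $|I|\le g$ and $X\le L-b$, and consider the agents positioned in $W(X,I)$ at the end of a step of the nominal run.

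   Override each of them forever once it is in a row $\ge X$. It is then in a lane of $I$ and a row at most $X+v-1$, so it halts in $[X,X+b-1]\times I$. Thus none of them leaves, and at most $b|I|\le f$ are faulty. By liveness, the wedge holds at most $b|I|$ agents.

   The count in part 2, applied to positions with $g$ in place of $f$, gives $\rho=bkg/a_g\le4bk/(g+2)\le4b^2k/f$. ∎

### B. Limit on the Bubble

The bubble of [1] is sized for safety and depends only on the dynamics. Surviving breakdowns forces it to grow with $f$, even in arbitrarily light traffic.

**Theorem IV.3 (Bubble Limit).** If $L\ge f+v^2$, every $(f,0)$-live protocol with bubble radius $r$ has $r\ge f/2$.

*Proof.* Suppose $2r+1\le f$, and let $X=f+v^2$. We build $k$ runs, one for each lane $y$, with the same agents and arrival times.

1. In all runs, an agent is overridden whenever its velocity is positive. In run $y$, an agent that has visited $(X-r,y)$ is also overridden forever once it reaches row $X$. Such agents end within $r$ lanes of $y$, so at most $2r+1\le f$ are faulty.
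2. Agents arrive one at a time. If no one else arrives, liveness forces the latest agent either to leave or to be stopped in row $X$. We let the next agent arrive once this has happened in all $k$ runs.
3. Before it reaches row $X-r$, an agent has no other agent in its bubble. Since $X-r>r+v$, the entrance sees no agent from that row on. By induction on time, the entrance has the same history in all runs, and each agent reaches row $X-r$ in the same lane in all runs.
4. Among $k(2r+1)+1$ agents, some $2r+2$ reach that row in a common lane $y$. In run $y$ they all stop in row $X$, on at most $2r+1$ points. This is a contradiction. ∎

### C. Safety and Liveness of the Local Protocol

**Theorem IV.4 (Local Guarantee).** Let $1\le f<k$ and $L\ge R$. The local protocol has bubble radius $2R=O(f+v^2)$ and the following properties.

1. No run contains a collision.
2. No agent is stranded, provided that no $R$ consecutive rows of a strip contain the final positions of $f+1$ faulty agents. In particular, the protocol is $(f,0)$-live.
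3. Its throughput divided by $v$ is
$$\left\lfloor\frac kn\right\rfloor\frac nR\ \ge\ \frac{k}{48(f+1)+2v^2}.$$

For fixed $v$, it follows that $C(k,f,0)=\Theta(k/f)$ and that the least possible bubble radius on a long road is $\Theta(f)$. Part 2 places no bound on the total number of breakdowns.

The proof is in Appendices A and B. Its main step is that a violation of (R2) is always confined to $D$ rows. This makes (R2) locally checkable, and it gives every agent at rest a move that preserves (R2). An agent that waits forever must then be waiting behind $f+1$ agents that never leave.

### D. Sharpness of the Limits

**Theorem IV.5 (Slim Lane Changes).** Let lane changes be slim, and let $1\le f<k$.

1. If $w$ is the least even integer greater than $f$, then $C(k,f,0)\ge2\lfloor k/w\rfloor$.
2. If $s\ge f$, then $C(k,f,s)\ge\lfloor k\min\{1,(s-f)/f^2\}\rfloor$.
3. If $s\ge f$ and $k>2f$, then $C(k,f,s)\ge\lfloor (k-2f)\min\{1,(s-f)/a_f\}\rfloor$.

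The proof, in Appendix C, analyzes the centralized protocol for three choices of $\Lambda$.

**Corollary IV.6.** Let lane changes be slim, and let $1\le f<k$.

1. $C(k,k-1,0)=2$ for every even $k$.
2. $2\lfloor k/(f+2)\rfloor\le C(k,f,0)\le4k/(f+2)$.
3. For all $s\ge0$, we have $C(k,f,s)=\Theta(k\min\{1,(f+s)/f^2\})$, with constants depending only on $v$.
4. If $f$, $k/f$ and $s/f$ all tend to infinity, then $C(k,f,s)=(1+o(1))\,k\min\{1,4s/f^2\}$.

*Proof.* Parts 1 and 2 combine Theorems IV.2 and IV.5(1). The upper bounds in parts 3 and 4 follow from $C\le k$ and $C\le(k+f)(f+s)/a_f$.

For the lower bound in part 3, use Theorem IV.4 if $s<2f$. If $s\ge2f$, use Theorem IV.5(2). There $s-f\ge(s+f)/3$, and the quantity inside the floor exceeds 1, so rounding loses at most half of it.

For the lower bound in part 4, use Theorem IV.5(3). Rounding is negligible because $k\min\{1,s/a_f\}\ge k/f\to\infty$. ∎

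## V. Conclusion and Future Works

On a road where vehicles cannot reverse, the right to stop has a price even when nobody uses it. For a fixed speed limit, keeping everyone else live through $f<k$ worst-case breakdowns divides the capacity by $\Theta(f)$ and requires a bubble of radius $\Theta(f)$. A protocol that keeps a fixed fraction of the $k$ lanes must strand $\Omega(f^2)$ healthy vehicles in some run, once $f$ is large.

Three questions remain open: 1) the leading constant for $s=0$ and $k\gg f\gg1$, which lies between 2 and 4 for slim lane changes, 2) whether a local protocol can attain the sharp constants, since ours loses a large constant factor, and 3) the extension of the protocols to networks with intersections and loops.

## References

[1] K. X. Cai, T. Phan-Minh, S.-J. Chung and R. M. Murray. Rules of the road: Safety and liveness guarantees for autonomous vehicles. arXiv:2011.14148, 2020.

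[2] K. Okumura and S. Tixeuil. Fault-tolerant offline multi-agent path planning. arXiv:2211.13908, 2022.

[3] T. T. Johnson and S. Mitra. Safe and stabilizing distributed multi-path cellular flows. *Theoretical Computer Science* 579, 2015.

[4] F. Fioravantes, D. Knop, N. Melissinos and M. Opler. When agents break down in multiagent path finding. arXiv:2508.03777, 2025.

[5] N. Ogorelysheva, F. Howar and J.-J. Chen. No need to stop the fleet: Localized anomaly isolation via dead zones in AGV fleets. arXiv:2610.08524, 2026.

[6] Z. Lin, A.-T. Nguyen, H. Zhang and Y. Kawahara. OpenRing: Deadlock-free execution of any planner on AGV floors with one-way lanes. arXiv:2611.27127, 2026.

[7] M. Choy and A. K. Singh. Efficient fault-tolerant algorithms for distributed resource allocation. *ACM TOPLAS* 17, 1995.

[8] M. J. Fischer, N. A. Lynch, J. E. Burns and A. Borodin. Resource allocation with immunity to limited process failure. *FOCS*, 1979.

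[9] J. H. Conway. The angel problem. In *Games of No Chance*, 1996.

[10] F. Ardila and S. Billey. Flag arrangements and triangulations of products of simplices. *Advances in Mathematics* 214, 2007.

[11] K. Menger. Zur allgemeinen Kurventheorie. *Fundamenta Mathematicae* 10, 1927.

[12] J. H. Mason. On a class of matroids arising from paths in graphs. *Proc. London Math. Soc.* 25, 1972.

## Appendix

### A. Escape Lemmas

**Lemma A.1 (Locality).** If $Y$ is a minimal non-escapable set and $|Y|\le n$, then $Y$ lies within $D$ consecutive rows.

*Proof.* Let $T$ be the first row of a layer beyond $Y$, and discard all later rows. By Menger's theorem, some set $S$ with $|S|<|Y|\le n$ meets every path from $Y$ to $T$ in $H_Y$.

Let $Z$ be the set of points reachable from $Y$ in $H_Y$ by a path that avoids $S$ except possibly at its last point. Then $Y\subseteq Z$ and $Z\cap T\subseteq S$, and every edge of $H_Y$ that starts in $Z\setminus S$ ends in $Z$.

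1. *The layers that meet $Z$ are consecutive.* Suppose that a layer missing $Z$ has points of $Z$ on both sides. Edges stay in a layer or go to the next one, so this layer splits $Y$ into nonempty parts $Y_1$ behind it and $Y_2$ ahead of it. Both parts are escapable, by minimality.

   Behind the layer, $H_{Y_1}$ agrees with $H_Y$. So each of the disjoint paths of $Y_1$ meets $S$ there, since it would otherwise carry $Z$ into the layer. Ahead of the layer, $H_{Y_2}$ agrees with $H_Y$, so each path of $Y_2$ meets $S$ there. This gives $|S|\ge|Y|$, a contradiction.

2. Let $A_j=\{y:(2j,y)\in Z\setminus S\}$, and call $(j,y)$ a *start* if $y\in A_j\setminus A_{j-1}$. If $y\in A_j$, lane $y$ contains a point of $S$ beyond row $2j$. Hence $|A_j|\le|S|<n$.

   Map each start $(j,y)$ to the first such point. If $(j,y)$ and $(j',y)$ with $j<j'$ had the same image, lane $y$ would lie in $Z\setminus S$ from row $2j$ to row $2j'$. Then $y\in A_{j'-1}$, which is impossible. So there are at most $n-1$ starts.

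3. *Mark* every layer that contains a start or a point of $S\cup Y$. At most $3n-2$ layers are marked. They include the first and last layers that meet $Z$.

4. Suppose that two consecutive layers $j$ and $j+1$ meet $Z$ and are unmarked. Layer $j$ has no point of $Y$, so $A_{j-1}\neq\emptyset$. The two layers have no point of $S$ and no start, so $A_{j-1}=A_j=A_{j+1}$.

   All cross edges of both layers are present in $H_Y$, so this set is closed under taking partners in both layers. Any two adjacent lanes are partners in one of them. Thus $|A_j|=n$, contradicting step 2.

Therefore $Z$ meets fewer than $6n$ consecutive layers, and these span at most $12n=D$ rows. ∎

**Lemma A.2 (Movability).** Suppose (R1) and (R2) hold, and let $p=(x,y)$ be a stopping point. There is a point $p'=(x+1,y')$ of the strip with $|y'-y|\le1$ such that the rectangle spanned by $p$ and $p'$ contains no other stopping point, and replacing $p$ by $p'$ preserves (R2).

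*Proof.*

1. Let $Y$ be the set of stopping points in rows $x-D+1,\dots,x+D$. By (R1), $|Y|\le n$. By (R2), $Y$ has disjoint paths in $H_Y$ to a distant target row.

2. The path of $p$ begins with the edge $(x,y)\to(x+1,y)$. If its next edge is straight, put $p'=(x+1,y)$.

   Otherwise the path continues to $(x,y')$ and then necessarily to $(x+1,y')$, which we take as $p'$. The edge after that is straight, because the cross edge would return to $p$.

3. In both cases the rectangle lies on the path of $p$, so it contains no other point of $Y$. The rest of that path starts at $p'$ with a straight edge. Hence $Y'=(Y\setminus\{p\})\cup\{p'\}$ is escapable.

4. A minimal violation of (R2) after the replacement must contain $p'$. By Lemma A.1 it is a subset of $Y'$, which is impossible. ∎

### B. Proof of Theorem IV.4

**Safety.** A backup action stays inside the agent's braking segment and keeps its stopping point. Together with conditions (a) and (b) and the admission rule, this shows that braking segments stay disjoint and that (R1) and (R2) always hold. No collision occurs.

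**Bubble.** By Lemma A.1, checking (R1) and (R2) after an action involves only stopping points within $R$ rows of the new one. Every stopping point, before or after an action, is at most $v^2\le R$ rows ahead of the agent's current position. Radius $2R$ therefore suffices for (a), (b) and (c).

**Liveness on the road.** Call an agent *staying* if it remains on the road forever. There are finitely many such agents. Suppose that some strip has a healthy one, and among these choose $\mathrm{Ag}$ with the largest final row $x$. All statements below concern this strip and sufficiently late steps. By then, all staying agents rest at their final positions and $\mathrm{Ag}$ is no longer overridden.

1. *No agent of velocity at least 2 has a braking segment that meets row $x$ or $x+1$.* Agents are admitted at rest, so such an agent took a non-backup action within the last $v$ steps. Its last such action had new velocity at least 2, and its braking segment has only shrunk since. Because $\mathrm{Ag}$ was at rest in row $x$, condition (c) kept that segment out of both rows.

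2. *Every agent that acts before $\mathrm{Ag}$ is staying or lies beyond row $x$.* The non-staying agents that reached row $x$ no later than $\mathrm{Ag}$ have moved on. Those that reached it later have smaller token counts.

3. By step 1, the braking segments that meet rows $x$ and $x+1$ are single stopping points. The move in Lemma A.2, taken at velocity 1, therefore satisfies (a), (c) and (R2).

   Since $\mathrm{Ag}$ does not move, this move must violate (R1). So at every turn of $\mathrm{Ag}$, the block $J$ of rows $x+1,\dots,x+R$ contains exactly $n$ stopping points.

4. By step 1, the owners of these points lie beyond row $x$, so they have already acted. No stopping point leaves $J$ during the rest of the step, and so by (R1) none enters. By step 2, none enters in the next step before the turn of $\mathrm{Ag}$.

5. Thus no stopping point ever enters $J$, and by step 3 none ever leaves. The $n=f+1$ owners are staying and have final positions in $J$. By the choice of $x$ they are all faulty, contrary to the hypothesis.

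**Liveness in the queue.** Suppose the head of the queue is never admitted. Eventually only faulty agents remain on the road, all at their final positions. Let $Y$ consist of these positions in rows $1,\dots,R$ of one strip, so that $|Y|<n$.

Both $Y$ and row 1 are linked in $H_Y$. By the exchange property, $Y\cup\{z\}$ is linked in $H_Y$ for some $z\notin Y$ in row 1. No cross edge starts at $z$, so this set is escapable. Admission at $z$ preserves (R1), and by Lemma A.1 it preserves (R2). The head of the queue is therefore admitted, a contradiction.

**Throughput.** An agent that starts at rest in row 1 and accelerates maximally has stopping row $1+h(t)$ after $t$ steps. Here $h(t)=t^2$ for $t\le v$, and $h(t)=vt$ for $t\ge v$.

We claim that in the nominal run each strip admits $n$ agents abreast every $R/v$ steps, and that they all go straight with maximal acceleration. Since $R/v\ge v$, the first $t$ with $h(t)\ge R$ is $R/v$, so (R1) allows the next batch exactly then. Moreover,
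$$h(t+R/v)-h(t)\ge R.$$
Batches ahead act first, so the stopping points of different batches are always at least $R$ rows apart. This gives (R1), and it gives (a) because $R\ge v^2$.

The points of one batch lie in distinct lanes and are escapable by straight paths. Lemma A.1 then gives (R2). Agents are at rest only in row 1, while an agent of velocity at least 2 is in row 4 or beyond, so (c) holds. This proves the claim.

Each strip therefore has throughput $nv/R$. Finally, $\lfloor k/n\rfloor n\ge k/2$ and $R\le24n+v^2$. ∎

### C. Proof of Theorem IV.5

The centralized protocol has throughput $v|\Lambda|$. While agents cruise or brake, velocities in each lane are non-increasing from front to back, so no collision occurs. In recovery, the active agents follow disjoint paths that avoid the waiting agents. Lane changes are slim, so no collision occurs there either. Moving along these paths keeps $A$ linked in the updated $G^*$.

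Agents can be stranded only in a recovery that never ends. For a set $S$ of points, let its *shadow* be the set of points from which every path in $G$ to row $L+1$ meets $S$.

**Lemma C.1 (Recovery).** Consider an unending recovery with at most $f<k$ faulty agents. There is a step in which $|A|\le f$ after the scan. At that moment all waiting agents lie in the shadow of a set of at most $f$ points, and only these agents can be stranded.

*Proof.*

1. Every healthy active agent leaves. While $|A|>f$, some active agent is healthy and no one is admitted. Hence $|A|\le f$ holds after the scan in infinitely many steps.

2. After a scan, $A$ is a maximal linked subset of the set $P$ of occupied points. By the exchange property, it is a largest one. By Menger's theorem, some set $S$ of $|A|$ points meets every path from $P$ to the target in $G^*$. It also meets every such path in $G$, as one sees by starting from the last occupied point of the path.

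3. Choose the front-most occupied point in each lane, or the point in row 1 if the lane is empty. These $k$ points are linked in $G^*$. If $|A|\le f<k$, the exchange property adds one of them to $A$. By maximality it is not in $P$, so it is a free point of row 1.

   Admission is thus possible whenever the protocol calls for it, and the queue is served. No agent becomes waiting during a recovery, which completes the proof. ∎

**Lemma C.2 (Two Middle Lanes).** Let $k=2m$, $f<k$ and $\Lambda=\{m,m+1\}$. Whenever $|A|<k$, the first waiting agent can be activated.

*Proof.* No agent can be activated when $|A|=k$. So by induction, agents have been activated in front-to-back order, and no one has been admitted while an agent was waiting. By symmetry, let the first waiting agent be at $p=(x,m+1)$.

1. Waiting agents lie in rows $\le x$ and active agents in rows $\ge x$. It therefore suffices to show that $A\cup\{p\}$ is linked in $G$.

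2. Let $\Delta=\{(x+j,\,m+1+j):0\le j<m\}$. Every active agent began the recovery at a point $(x',y')$ with $x'-y'>x-m-1$. The quantity $x'-y'$ never decreases along an edge, so the paths of $A$ avoid $\Delta$.

3. Suppose $A\cup\{p\}$ is not linked. By Menger's theorem, a set $S$ of $|A|$ points meets every path from it to the target. These points lie on the disjoint paths of $A$, so $S$ avoids $\Delta$. If $\Delta$ reaches row $L+1$, this is already a contradiction.

4. Otherwise, for each $0\le j<m$, form two paths from $p$. Follow $\Delta$ to $(x+j,m+1+j)$, and step to $(x+j+1,m+j)$ or to $(x+j+1,m+1+j)$. Then decrease the lane by one per row until row $x+m$, and continue straight.

   These two paths reach row $x+m$ in lanes $2j+1$ and $2j+2$. The $k$ paths so formed are pairwise disjoint outside $\Delta$. Hence $|S|\ge k$, contradicting $|S|=|A|<k$. ∎

**Lemma C.3 (Size of a Shadow).** Let $|S|\le f<k$, and split each row of the shadow of $S$ into maximal intervals of lanes. There are at most $f$ intervals in all, each of length at most $f$. The intervals that contain neither lane 1 nor lane $k$ have total length at most $a_f$.

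*Proof.* Let $Z_x$ and $S_x$ be the sets of lanes of the shadow and of $S$ in row $x$, with $Z_{L+2}=\emptyset$. For $J\subseteq[k]$, let $J^\circ=\{y:[y-1,y+1]\cap[k]\subseteq J\}$. Then
$$Z_x=S_x\cup Z_{x+1}^\circ .$$

1. Every lane that meets the shadow contains a point of $S$, so $|Z_x|\le f<k$. Each maximal interval therefore loses at least one lane under $\circ$. The total number of intervals is at most
$$\sum_x\big(|Z_x|-|Z_x^\circ|\big)\le\sum_x\big(|S_x|+|Z_{x+1}^\circ|-|Z_x^\circ|\big)\le f.$$

2. Let $z_x$ be the total length of the intervals of $Z_x$ that avoid both outer lanes, and put $z_0=0$. Under $\circ$, an interval that contains an outer lane either vanishes or still contains that lane. Any other interval vanishes or loses two lanes. Hence
$$z_x\le\max(z_{x+1}-2,0)+|S_x|.$$

3. Put $q_x=z_x+\sum_{x'<x}|S_{x'}|$. Then $q_{L+1}\le f$ and $q_{x-1}\le q_x-\min(z_x,2)$. The sequence $a_q=\lfloor(q+1)^2/4\rfloor$ is strictly increasing for $q\ge0$, and $a_q-a_{q-2}=q$ for $q\ge2$. Since $q_x\ge z_x$, it follows that $z_x\le a_{q_x}-a_{q_{x-1}}$. Summing over $x$ gives $\sum_x z_x\le a_f$. ∎

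**Proof of Theorem IV.5.**

1. Run the protocol separately on $\lfloor k/w\rfloor$ strips of $w$ lanes that share the queue. In each strip, let $\Lambda$ be the two middle lanes. By Lemma C.2, no agent is waiting when $|A|\le f<w$ after a scan. By Lemma C.1, no agent is stranded.

2. Let $\rho=\min\{1,(s-f)/f^2\}$ and $\Lambda=\{y\in[k]:\lfloor\rho y\rfloor>\lfloor\rho(y-1)\rfloor\}$. Then $|\Lambda|=\lfloor\rho k\rfloor$, and we may assume that this is positive. Any $t$ consecutive lanes include at most $\rho t+1$ lanes of $\Lambda$. Waiting agents stand at distinct points in these lanes. By Lemmas C.1 and C.3, at most $\rho f^2+f\le s$ agents are stranded.

3. Let $\rho=\min\{1,(s-f)/a_f\}$ and
$$\Lambda=\{f+j:\ 1\le j\le k-2f,\ \lfloor\rho j\rfloor>\lfloor\rho(j-1)\rfloor\}.$$
   Then $|\Lambda|=\lfloor\rho(k-2f)\rfloor$, which we may again assume is positive. A shadow interval that contains an outer lane has length at most $f$, so it misses $\Lambda$. By Lemmas C.1 and C.3, at most $\rho a_f+f\le s$ agents are stranded. ∎
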